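# NEAR-OPTIMAL ADDITIVE ERROR FOR EUCLIDEAN CLUSTERING CORESETS WITH LOCAL CONCENTRATED GEO-PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Concentrated geo-privacy (CGP) lets users hide their exact locations from an untrusted curator while revealing coarse geometry. The existing CGP coreset for $(k,z)$-clustering has an additive error bound that is linear in the number $n$ of users. We show that the optimal additive error of a $(1\pm\eta)$-coreset under local $\rho$-CGP is, up to polynomial factors in $1/\eta$ and $\log(nd)$,
$$\rho^{-z/2}\Big(\min\big\{n,\ (K+k\sqrt d)\sqrt n\big\}+k\,d^{z/2}(n/k)^{\max\{0,\,1-z/2\}}\Big),\qquad K=k^{\eta^{-\Theta(1)}}.$$
The upper bound holds for every dataset in $\mathbb R^d$, whatever its diameter. It uses one round and has $K=k^{O(\eta^{-2})}$. The lower bound holds for fully interactive protocols when $\eta$ is small, $k$ is large and $d\ge\mathrm{poly}(1/\eta)\log k$. For one-round protocols we also determine the exponent: $K=k^{\eta^{-2+o(1)}}$. Users run in polynomial time, while the curator performs an exhaustive search.

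## 1 INTRODUCTION

Euclidean $(k,z)$-clustering asks for $k$ centers that minimize the sum of the $z$-th powers of the distances from the data points to their nearest centers. It includes $k$-median ($z=1$) and $k$-means ($z=2$). A *coreset* is a small weighted set that approximates this cost for every choice of centers. A private coreset (Feldman et al., 2009) can therefore be reused by any clustering algorithm at no further privacy cost.

Under local differential privacy (LDP), users randomize their own records (Kasiviswanathan et al., 2011). Clustering then requires a bounded domain and incurs additive error $\Omega(\sqrt n)$ (Stemmer, 2021). Chang et al. (2021) and Chaturvedi et al. (2022) find nearly optimal $k$-means centers in one round, and Dupré la Tour et al. (2024) handle general $z$ with an extra factor $2^z$ in the ratio. These algorithms summarize the data after a shared random projection. As a coreset of the original data, the construction of Chang et al. has error exponential in $d$.

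Metric privacy (Chatzikokolakis et al., 2013) and its concentrated version CGP (Liang & Yi, 2023) scale the privacy loss with distance, so they need no bound on the domain. Anonymous (2027) initiated the study of coresets under local CGP. Their interactive $(k,z)$-construction has an additive error bound of order at least $kN_{\max}(d/\rho)^{z/2}$, where $N_{\max}$ is the largest weight. For fixed $\eta$, their coreset has $k\,\mathrm{polylog}$ points of total weight about $n$. The bound is thus of order at least $n(d/\rho)^{z/2}$ up to logarithms, which adding noise to every point also achieves. This leaves open whether the error per user can tend to zero, how it must depend on $k$ and $d$, and whether interaction is needed.

**Our Results** Define
$$\Psi=k\,d^{z/2}(n/k)^{\max\{0,\,1-z/2\}},\qquad \mathcal A(K)=\rho^{-z/2}\Big(\min\{n,(K+k\sqrt d)\sqrt n\}+\Psi\Big).\tag{1}$$

We first give a one-round $\rho$-CGP protocol with additive error $\widetilde O(\mathcal A(k^{O(\eta^{-2})}))$ on all of $\mathbb R^d$ (Theorem 3.8).[^1] For fixed $k$ and $\eta$, this is $\widetilde O(\sqrt{nd/\rho})$ for $k$-median and $\widetilde O((\sqrt{nd}+d)/\rho)$ for $k$-means. For arbitrary $k$, the $k$-means error never exceeds $\widetilde O((n+kd)/\rho)$. The users need no shared randomness and need not know $k$, $z$ or $\eta$.

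We then show that every term of (1) is necessary, even with unrestricted interaction. The terms $\Psi$ and $\min\{n,k\sqrt{nd}\}$ are needed just to find centers (Theorem 4.2). A coreset also needs $K\ge k^{\Omega(\eta^{-2/3}/\log(1/\eta))}$, and in one round it needs $K\ge k^{\eta^{-2+o(1)}}$ (Theorem 4.4). In particular, no protocol achieves error $\mathrm{poly}(k,d,1/\eta)\sqrt n\,\rho^{-z/2}$.

Finally, the construction gives one-round LDP coresets whose error is polynomial in $d$ (Corollary 3.9). Chang et al. (2021) asked whether a near-optimal ratio is possible in one round for $k$-median, and whether it is possible with private randomness only. The corollary answers both questions positively when running time is not restricted.

[^1]: Throughout, $z\ge1$ is fixed and constants may depend on it. The notation $\widetilde O(\cdot)$ hides a factor $(\eta^{-1}\log(nd/\beta))^{O(1)}$, where $\beta$ is the failure probability.

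## 2 PRELIMINARIES

**Euclidean Clustering Problems** User $i$ holds $x_i\in\mathbb R^d$, and $P=(x_1,\dots,x_n)$. We assume $2\le k\le n$ and $\eta,\beta\in(0,1/2]$. Write $B(c,r)$ for a closed ball and $t_+=\max\{t,0\}$. Let $\mathrm{cost}(P,C)=\sum_i\mathrm{dist}(x_i,C)^z$, and let $\mathrm{OPT}(P)$ be its minimum over $|C|\le k$. The cost of a finite weighted set $(S,w)$ is the corresponding weighted sum.

**Definition 2.1** (Coreset). *$(S,w)$ is an $(\eta,A)$-coreset of $P$ if, for all $C\subseteq\mathbb R^d$ with $1\le|C|\le k$,*
$$|\mathrm{cost}(S,w,C)-\mathrm{cost}(P,C)|\le\eta\,\mathrm{cost}(P,C)+A.$$

Every dataset has an $(\eta,0)$-coreset of size $k\eta^{-z-2}\mathrm{polylog}(k/\eta)$ (Cohen-Addad et al., 2022).

**Concentrated Geo-Privacy** A *protocol* consists of finitely many messages. The transcript so far determines who speaks next, and the message depends on that transcript and on the speaker's point and private coins. Users may speak repeatedly. Public coins and the curator's coins are part of the transcript. In a *one-round* protocol, each user sends one message without seeing the others. A protocol has *additive error $A$* if, for every $P$, it outputs an $(\eta,A)$-coreset with probability at least $2/3$.

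**Definition 2.2** (CGP; Liang & Yi, 2023). *A protocol is $\rho$-CGP if its transcript laws satisfy $D_\alpha(\Pi_P\|\Pi_{P'})\le\alpha\rho\|x_i-x_i'\|^2$ for all $\alpha>1$ and all $P,P'$ that differ only in the $i$-th point. Here $D_\alpha$ is the Rényi divergence.*

The inequality persists when the other users' points are random, since $e^{(\alpha-1)D_\alpha}$ is jointly convex. Letting $\alpha\to1$ gives the corresponding bound on the KL divergence.

**Theorem 2.3** (Gaussian Mechanism; Liang & Yi, 2023). *If $g$ is an $L$-Lipschitz map between Euclidean spaces, then releasing $g(x)+\mathcal N(0,I)$ is $(L^2/2)$-CGP.*

Rescaling space shows that additive errors scale as $\rho^{-z/2}$. We therefore take $\rho=3/2$ in the construction and $\rho=1$ in the proofs of the lower bounds.

## 3 CORESETS FOR (K,Z)-CLUSTERING WITH CGP

Each user sends a noisy point together with noisy random Fourier features (Rahimi & Recht, 2007) at many scales. The curator looks for a dataset consistent with these reports, and we prove that all consistent datasets have nearly the same costs. Fourier features have been used for clustering in compressive learning (Keriven et al., 2017), where the guarantees of Gribonval et al. (2021) concern bounded, separated centers. All proofs are in Appendix A.

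**Private Construction** Set
$$R=\sqrt d+\sqrt{2\ln(6n/\beta)},\quad T=\lceil R^2\rceil,\quad L=2+\ln(nR),\quad \nu(s)=\frac{\min\{1,ns,R/s\}}{Ls}.$$
Then $\nu$ is a probability density on $(0,\infty)$. A *feature* $\theta=(s,g,\phi)$ has three independent parts. The scale $s$ is drawn from $\nu$ and, with probability $1/2$, rounded down to a power of two. The vector $g$ is drawn from $\mathcal N(0,I_d)$, and $\phi$ is uniform on $[0,2\pi)$. Its value at $x$ is
$$\psi_\theta(x)=s\cos(\langle g,x\rangle/s+\phi).$$

> **Algorithm 1** CGP-REPORT (user $i$)
>
> **Input:** Point $x_i$.
> 1. Send $y_i=x_i+\mathcal N(0,I_d)$.
> 2. For each of two independent batches:
>    - Draw features $\theta_{i1},\dots,\theta_{iT}$ independently. Let $\Lambda$ be the operator norm of the $T\times d$ matrix of their vectors $g$.
>    - Send each $\theta_{ij}$ and $Y_{ij}=\psi_{\theta_{ij}}(x_i)+\Lambda Z_{ij}$, with independent $Z_{ij}\sim\mathcal N(0,1)$.

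Call a function $f$ *$N$-readable* if, for all $x\in\mathbb R^d$,
$$f(x)=a_0+\mathbb E_\theta[a(\theta)\psi_\theta(x)],\qquad\text{where } |a(\theta)|\le N\min\{1,R/s\}.$$
Either batch then gives an unbiased estimate $\widehat f_i=a_0+\frac1T\sum_ja(\theta_{ij})Y_{ij}$ of $f(x_i)$.

Let $\mathcal H$ be a finite family of $N$-readable functions, and let $D=\ln(20|\mathcal H|/\beta)$. A dataset $Q=(q_1,\dots,q_n)$ *passes* $\mathcal H$ if, for every $f\in\mathcal H$, the residuals $\xi_i=\widehat f_i-f(q_i)$ satisfy
$$\Big|\sum_i\xi_i\Big|\le3N\sqrt{2nD},\qquad\sum_i\big(|\xi_i|-3N\sqrt{2\ln(2n)}\big)_+^2\le36N^2D.\tag{2}$$

Let $\gamma$ be a sufficiently small constant multiple of $\eta$. Let $\mathcal S$ be the set of powers of two in $[1/n,s_{\max}]$, where $s_{\max}=6R/\gamma^2$. We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subseteq\mathbb R^{d+1}$. The curator tests two kinds of functions.

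**Lemma 3.1.** *For $s\in\mathcal S$ and $c\in\mathbb R^d$, the function $f_{s,c}(x)=s\exp(-\|x-c\|^2/2s^2)$ is $N_1$-readable with $N_1=O(L/\gamma^4)$.*

**Lemma 3.2.** *Let $1\le\tau\le R/\gamma$ and let $C\subseteq\mathbb R^{d+1}$ have at most $k$ points. There is an $N_2$-readable function $F_C$, with $N_2=k^{O(\gamma^{-2})}L\tau^{z-1}$, such that for all $x\in\mathbb R^d$,*
$$\big|F_C(x)-\min\{\mathrm{dist}(x,C),\tau\}^z\big|\le\gamma\min\{\mathrm{dist}(x,C),\tau\}^z+1/n.$$

Lemma 3.2 is a dimension-free bound on a Fourier norm in the sense of Barron (1993). Its proof uses projections to $O(\gamma^{-2}\log k)$ dimensions, as in Makarychev et al. (2019). However, it averages over all projections, so the users never commit to one that some center set could defeat.

> **Algorithm 2** CGP-CORESET (curator)
>
> **Input:** The reports and $k,z,\eta$. **Output:** A weighted set.
> 1. Let $\mathcal H_1$ consist of the $f_{s,c}$ with $s\in\mathcal S$ and $c$ in a smallest $(1/n)$-net of $\bigcup_iB(y_i,R+ns_{\max}^2)$.
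> 2. Let $\mathcal F_1$ be the set of datasets $Q$ that have $\|q_i-y_i\|\le R$ for all $i$ and pass $\mathcal H_1$ on batch 1.
> 3. Choose $Q^\circ$ minimizing $\mathrm{OPT}$ over the compact set $\mathcal F_1$, with optimal centers $C^\circ$. Let $r_i$ be $q_i^\circ$ minus its nearest center.
> 4. Set $p=2\lceil z/2\rceil$ and $h=\lceil k^2\gamma^{-4p-2}\rceil$. Let $V$ be spanned by $C^\circ$ and the top $\min\{h,d\}$ eigenvectors of $\Sigma=\sum_{r_i\ne0}\|r_i\|^{z-2}r_ir_i^\top$.
> 5. Set $u=2+12N_1\sqrt{d^{-1}\ln(20|\mathcal H_1|/\beta)+\ln(2n)}$ and $\tau=\min\{R,u\}/\gamma$.
> 6. Let $\mathcal H_2$ consist of the $F_C$, where $C$ is a set of at most $k$ points from a smallest $(1/n)$-net of $(V\times\mathbb R)\cap\bigcup_iB(y_i,R+\tau)$, with balls taken in $\mathbb R^{d+1}$.
> 7. Let $\mathcal F_2$ be the set of $Q\in\mathcal F_1$ that pass $\mathcal H_2$ on batch 2.
> 8. **Return** a non-private $(\eta/2,0)$-coreset of any $Q\in\mathcal F_2$. If $\mathcal F_1$ or $\mathcal F_2$ is empty, return anything.

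The volume bound for nets gives $\ln|\mathcal H_1|=\widetilde O(d)$ and $\ln|\mathcal H_2|=\widetilde O(k^3)$. In particular, $u,\tau=\widetilde O(1)$.

**Theoretical Analysis** We begin with privacy and with the only probabilistic step of the utility analysis.

**Lemma 3.3.** *Algorithm 1 is $(3/2)$-CGP.*

**Lemma 3.4.** *With probability at least $1-\beta$, the true dataset $P$ belongs to $\mathcal F_2$.*

Split the cost at distance $\tau$:
$$\mathrm{near}(Q,C)=\sum_i\min\{\mathrm{dist}(q_i,C),\tau\}^z,\qquad\mathrm{far}(Q,C)=\mathrm{cost}(Q,C)-\mathrm{near}(Q,C).$$
A noisy point locates its owner only to within about $\sqrt d$. The second test in (2) is much sharper: for every center, it fixes the distances of all but $\widetilde O(d)$ users up to a small relative error and $\widetilde O(1)$. This controls the far part.

**Lemma 3.5.** *For all $Q,Q'\in\mathcal F_1$ and all sets $C\subseteq\mathbb R^d$ of at most $k$ centers,*
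$$|\mathrm{far}(Q,C)-\mathrm{far}(Q',C)|\le O(\gamma)\big(\mathrm{cost}(Q,C)+\mathrm{cost}(Q',C)\big)+\widetilde O(\Psi).$$

For the near part, testing all center sets in $\mathbb R^d$ would give error $K\sqrt{nd}$. To separate $K$ from $d$, we move the centers into a small subspace with one extra coordinate, an idea from non-private coresets (Feldman et al., 2013; Sohler & Woodruff, 2018). The new point is that the kernel tests make one subspace work for all consistent datasets. Write $c^*=(\mathrm{proj}_Vc,\mathrm{dist}(c,V))\in V\times\mathbb R$ and $C^*=\{c^*:c\in C\}$.

**Lemma 3.6.** *For all $Q\in\mathcal F_1$ and all sets $C\subseteq\mathbb R^d$ of at most $k$ centers,*
$$|\mathrm{near}(Q,C)-\mathrm{near}(Q,C^*)|\le O(\gamma)\,\mathrm{cost}(Q,C)+\widetilde O(k\sqrt{nd}).$$

The second batch handles the moved centers.

**Lemma 3.7.** *For all $Q,Q'\in\mathcal F_2$ and all sets $C\subseteq V\times\mathbb R$ of at most $k$ centers,*
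$$|\mathrm{near}(Q,C)-\mathrm{near}(Q',C)|\le\gamma\big(\mathrm{near}(Q,C)+\mathrm{near}(Q',C)\big)+\widetilde O(k^{O(\eta^{-2})}\sqrt n).$$

Together, these lemmas give the upper bound.

**Theorem 3.8.** *For every $\rho>0$, there is a one-round $\rho$-CGP protocol that, for every $P\in(\mathbb R^d)^n$, outputs with probability at least $1-\beta$ an $(\eta,A)$-coreset of size $k\eta^{-z-2}\mathrm{polylog}(k/\eta)$, where*
$$A=\widetilde O\big(\mathcal A(k^{O(\eta^{-2})})\big).$$

Replacing the Gaussian noise with randomized response gives an LDP version.

**Corollary 3.9.** *For points in the unit ball and $\varepsilon\in(0,1]$, there is a one-round $\varepsilon$-LDP protocol without shared randomness that has the same guarantee with $A=\widetilde O\big((k^{O(\eta^{-2})}+k\sqrt d)\sqrt n/\varepsilon\big)$.*

## 4 LOWER BOUNDS FOR CORESETS WITH CGP

We handle interaction through the product structure of transcripts, as used by Braverman et al. (2016) and Duchi & Rogers (2019). For a finitely supported product distribution $\mu$ on datasets, let $\Pi_\mu$ be the law of the transcript. All proofs are in Appendix B.

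**Lemma 4.1.** *Let $\mu,\mu'$ be two such distributions, and let $\mu^{(i)}$ be $\mu$ with its $i$-th factor replaced by that of $\mu'$. For every CGP protocol,*
$$\mathrm{KL}(\Pi_\mu\|\Pi_{\mu'})=\sum_i\mathrm{KL}(\Pi_\mu\|\Pi_{\mu^{(i)}}).$$

### 4.1 LOCATING THE CENTERS

We hide $d$ signs in each of $k-1$ cluster locations and apply Assouad's method, following its use for LDP by Duchi et al. (2018). The instances have optimal cost zero, so the bound also holds for finding centers with any finite approximation ratio.

**Theorem 4.2.** *If $d$ is at least a sufficiently large constant times $\log k$, then every $\rho$-CGP protocol has additive error $\Omega\big(\rho^{-z/2}(\min\{n,k\sqrt{nd}\}+\Psi)\big)$.*

### 4.2 THE POWER OF K

A coreset must be accurate for center sets that the protocol never sees. We use this to turn a coreset into a test between two distributions. Write $Df=\mathbb E_{x\sim D}f(x)$.

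**Lemma 4.3.** *There is a constant $M$ with the following property. Let $X\subseteq B(o,2)$ be finite, $n\ge\eta^{-2}$ and $K\ge\eta^{-1}$. Suppose that a random secret $\sigma$ determines distributions $D_{\sigma,0},D_{\sigma,1}$ on $X$ and a set $C_\sigma\ni o$ of at most $k$ centers, such that:*

*(a) for every $\sigma$, $\ |(D_{\sigma,1}-D_{\sigma,0})\,\mathrm{dist}(\cdot,C_\sigma)^z|\ge M\eta$;*

*(b) for every $f:X\to\mathbb R$, $\ \mathbb E_\sigma(D_{\sigma,1}f-D_{\sigma,0}f)^2\le K^{-2}\,|X|^{-1}\sum_{x\in X}f(x)^2$.*

*Then every one-round $1$-CGP protocol has additive error at least $\eta\min\{n,K\sqrt n\}$. If $D_{\sigma,0}$ does not depend on $\sigma$, the same holds for all $1$-CGP protocols.*

We give two instances. The first starts from hidden parities, which are hard for local protocols (Kasiviswanathan et al., 2011) and can be detected geometrically, as in the "parallel pancakes" of Diakonikolas et al. (2017) and Tiegel (2024). We tie many parities together with a linear code. This raises the hardness to a power proportional to $\log k$ without shrinking the cost gap.

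The second instance uses the pattern matrix method (Sherstov, 2011) with DNF formulas of nearly maximal approximate degree (Sherstov, 2022). Related duality arguments give one-round LDP lower bounds (Edmonds et al., 2020; Dagan & Feldman, 2020). Ghazi et al. (2026) encode disjunctions by centers to prove computational hardness in the central model.

**Theorem 4.4.** *Fix $\delta\in(0,1)$. Let $\eta$ be sufficiently small, let $k$ be sufficiently large in terms of $\eta$ and $\delta$, and let $d$ be at least a sufficiently large constant times $\eta^{-4}\log k$. Then a $\rho$-CGP protocol has additive error $\Omega(\eta\,\mathcal A(K))$, where*

*(i) $K=k^{\Omega(\eta^{-2/3}/\log(1/\eta))}$ for arbitrary protocols;*

*(ii) $K=k^{\eta^{-2+\delta}}$ for one-round protocols.*

## 5 CONCLUSION

We have shown that (1) is the additive error of $(k,z)$-clustering coresets under local CGP, and that a single Gaussian release of a suitably lifted point attains it. Beyond polynomial factors in $1/\eta$ and $\log(nd)$, interaction can improve only the exponent of $k$ in $K$. For interactive protocols that exponent lies between $\eta^{-2/3+o(1)}$ and $O(\eta^{-2})$, and we do not know its exact order. We also leave open a polynomial-time curator and the optimal dependence on $k$ when $d=o(\log k)$.

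## REFERENCES

Anonymous. Coresets for Euclidean clustering problems with concentrated geo-privacy. Under review at *ICLR*, 2027.

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

A. Chang, B. Ghazi, R. Kumar, and P. Manurangsi. Locally private k-means in one round. In *ICML*, 2021.

A. Chaturvedi, M. Jones, and H. Nguyen. Locally private k-means clustering with constant multiplicative approximation and near-optimal additive error. In *AAAI*, 2022.

K. Chatzikokolakis, M. Andrés, N. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. In *PETS*, 2013.

V. Cohen-Addad, K. G. Larsen, D. Saulpic, and C. Schwiegelshohn. Towards optimal lower bounds for k-median and k-means coresets. In *STOC*, 2022.

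Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*, 2020.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. In *COLT*, 2019.

M. Dupré la Tour, M. Henzinger, and D. Saulpic. Making old things new: A unified algorithm for differentially private clustering. In *ICML*, 2024.

A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

D. Feldman, A. Fiat, H. Kaplan, and K. Nissim. Private coresets. In *STOC*, 2009.

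D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data. In *SODA*, 2013.

B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, and P. Manurangsi. Computational hardness of private coreset. *arXiv:2602.17488*, 2026.

R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin. Statistical learning guarantees for compressive clustering and compressive mixture modeling. *Math. Stat. Learn.*, 2021.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

N. Keriven, N. Tremblay, Y. Traonmilin, and R. Gribonval. Compressive K-means. In *ICASSP*, 2017.

Y. Liang and K. Yi. Concentrated geo-privacy. In *CCS*, 2023.

K. Makarychev, Y. Makarychev, and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. In *STOC*, 2019.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

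A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.

A. Sherstov. The approximate degree of DNF and CNF formulas. In *STOC*, 2022. arXiv:2209.01584.

C. Sohler and D. Woodruff. Strong coresets for k-median and subspace approximation: Goodbye dimension. In *FOCS*, 2018.

U. Stemmer. Locally private k-means clustering. *JMLR*, 2021.

S. Tiegel. Improved hardness results for learning intersections of halfspaces. In *COLT*, 2024.

## A PROOFS FOR SECTION 3

### A.1 PROOF OF LEMMA 3.1

The scale of a feature equals $s\in\mathcal S$ with probability
$$p_s=\tfrac12\int_s^{2s}\nu\ \ge\ \frac{\ln2}{2L}\min\{1,R/(2s)\}=\Omega(\gamma^2/L).$$
Let $a(\theta)=2p_s^{-1}\cos(\langle g,c\rangle/s+\phi)$ on features of scale $s$, and let $a(\theta)=0$ otherwise. Averaging first over $\phi$ gives
$$\mathbb E[a(\theta)\psi_\theta(x)]=s\,\mathbb E_g\cos(\langle g,x-c\rangle/s)=f_{s,c}(x).$$
The bound on $N_1$ follows from $R/s\ge\gamma^2/6$. ∎

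### A.2 PROOF OF LEMMA 3.2

For empty $C$, take $F_C=\tau^z$. Otherwise let $m$ be a sufficiently large constant times $\gamma^{-2}\log k$.

**A randomized distance.** Let $W\in\mathbb R^m$ have independent coordinates, each a sum of four independent uniform variables on $[-1/8,1/8]$. Then $|W_j|\le1/2$ and $\mathbb EW_j^2=1/48$. Put $r_0=\sqrt{49m/48}$. For $v\in\mathbb R^m$ and $r>0$, the condition $\|v/r+W\|\le r_0$ says that $\alpha_2r^2-2\alpha_1r-\alpha_0\ge0$, where
$$\alpha_2=\frac{r_0^2-\|W\|^2}m\in\Big[\frac34,\frac54\Big],\qquad\alpha_1=\frac{\langle v,W\rangle}m,\qquad\alpha_0=\frac{\|v\|^2}m.$$
Hence
$$\|v/r+W\|\le r_0\iff r\ge|v|_W:=\frac{\alpha_1+\sqrt{\alpha_1^2+\alpha_0\alpha_2}}{\alpha_2}.\tag{3}$$
The function $|\cdot|_W$ is positively homogeneous. Let $G$ be an independent $m\times(d+1)$ standard Gaussian matrix, and define
$$\varrho(x)=\min_{c\in C}|G(x-c)|_W,\qquad F_C(x)=\tau^z-\int_{1/n}^\tau zr^{z-1}\Pr[\varrho(x)\le r]\,dr.\tag{4}$$
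Thus $F_C(x)$ is the expected $z$-th power of $\varrho(x)$ clipped to $[1/n,\tau]$. It is within $1/n$ of $\mathbb E\min\{\varrho(x),\tau\}^z$.

**Accuracy.** By (3),
$$\big||v|_W-1\big|=O\big(|\alpha_1|+|\sqrt{\alpha_0}-1|+|\alpha_2-1|\big).$$
For $v\sim\mathcal N(0,I_m)$ independent of $W$, each of the three terms exceeds $t$ with probability at most $2e^{-\Omega(mt^2)}$. This follows, respectively, from the Gaussian tail bound, concentration of the Gaussian norm, and Hoeffding's inequality with $\mathbb E\alpha_2=1$.

Let $\Delta$ be the maximum of $\big||G(x-c)|_W/\|x-c\|-1\big|$ over $c\in C\setminus\{x\}$, or $0$ if this set is empty. Then $\Pr[\Delta>t]\le6ke^{-\Omega(mt^2)}$, so $\mathbb E(1+\Delta)^z\le1+\gamma$ by the choice of $m$. Also, $\min\{\varrho(x),\tau\}$ lies between $(1-\Delta)_+$ and $1+\Delta$ times $\min\{\mathrm{dist}(x,C),\tau\}$. Since $1-(1-\Delta)_+^z\le(1+\Delta)^z-1$, the accuracy claim follows.

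**Readability.** Let $\kappa$ be the density of $W$, so that $\kappa(0)\le4^m$. Its characteristic function $\prod_j(8\sin(\omega_j/8)/\omega_j)^4$ is nonnegative and integrable. Let $\omega\in\mathbb R^m$ be independent of $G$, with density proportional to this function, and let $\lambda=\|\omega\|$. Fourier inversion gives $\kappa(v)=\kappa(0)\,\mathbb E\cos\langle\omega,v\rangle$. The coordinates of $\omega$ have bounded density and finite variance, so
$$\mathbb E\lambda^2=O(m),\qquad\Pr[\lambda\le t]=O(t).\tag{5}$$

Let $U=\bigcup_{c\in C}B(Gc/r,r_0)$. Its volume is at most $k(2\pi er_0^2/m)^{m/2}\le k5^m$. By (3),
$$\Pr_W[\varrho(x)\le r]=\int_U\kappa(v-Gx/r)\,dv=\mathbb E_\omega\,\mathrm{Re}\big[H(G,\omega,r)\,e^{\mathrm i\langle G^\top\omega,x\rangle/r}\big],$$
where $H=\kappa(0)\int_Ue^{-\mathrm i\langle\omega,v\rangle}dv$. The function $H$ does not depend on $x$, and $|H|\le k20^m$.

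Let $g$ consist of the first $d$ coordinates of $G^\top\omega/\lambda$. It is standard Gaussian and independent of $\omega$. Substituting $r=\lambda s$ in (4) and applying Fubini's theorem gives
$$F_C(x)=\tau^z-\int_0^\infty\mathbb E_g\,\mathrm{Re}\big[b(s,g)e^{\mathrm i\langle g,x\rangle/s}\big]\,ds,$$
where
$$b(s,g)=\mathbb E\big[z(\lambda s)^{z-1}\lambda\,\mathbf 1\{1/n\le\lambda s\le\tau\}\,H(G,\omega,\lambda s)\ \big|\ g\big].$$
The quantity $\mathbb E[\lambda\mathbf 1\{1/n\le\lambda s\le\tau\}]$ is at most each of $\mathbb E\lambda$, $\ ns\,\mathbb E\lambda^2$ and $(\tau/s)\Pr[\lambda\le\tau/s]$. By (5) and $\tau\le R/\gamma$,
$$|b(s,g)|\le O(k20^mm\gamma^{-2}\tau^{z-1})\min\{1,ns,(R/s)^2\}.$$

Set $a_0=\tau^z$. Set $a(\theta)=-4\,\mathrm{Re}[b(s,g)e^{-\mathrm i\phi}]/(s\nu(s))$ when $s$ is not a power of two, and $a(\theta)=0$ otherwise. Unrounded scales have density $\nu/2$, and
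$$\mathbb E_\phi\big[2\,\mathrm{Re}[be^{-\mathrm i\phi}]\cos(t+\phi)\big]=\mathrm{Re}[be^{\mathrm it}].$$
Therefore $F_C(x)=a_0+\mathbb E[a(\theta)\psi_\theta(x)]$. Finally, $s\nu(s)=\min\{1,ns,R/s\}/L$ gives $|a(\theta)|\le k^{O(\gamma^{-2})}L\tau^{z-1}\min\{1,R/s\}$. ∎

### A.3 PROOF OF LEMMA 3.3

The features are independent of the data, so we may condition on them. We have $|\psi_\theta(x)-\psi_\theta(x')|\le|\langle g,x-x'\rangle|$. Hence the vector of feature values in a batch, divided by its $\Lambda$, is a $1$-Lipschitz function of $x$. The point and the two normalized batches together form a $\sqrt3$-Lipschitz map, which is released with standard Gaussian noise. Apply Theorem 2.3. ∎

### A.4 PROOF OF LEMMA 3.4

We have $\|y_i-x_i\|\le R$ except with probability $\beta/(6n)$. The norm of a $T\times d$ Gaussian matrix exceeds $\sqrt T+\sqrt d+t$ with probability at most $e^{-t^2/2}$. So each $\Lambda$ is at most $\sqrt T+R\le2\sqrt T$ except with probability $\beta/(6n)$. All these events hold with probability at least $1-\beta/2$.

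It therefore suffices to bound the probability that $P$ fails a test in the modified process that uses $\min\{\Lambda,2\sqrt T\}$ in place of $\Lambda$. The family $\mathcal H_1$ is independent of batch 1, and $\mathcal H_2$ is independent of batch 2. We may thus treat each family as fixed.

Fix an $N$-readable $f$. The residuals $\xi_i$ of $P$ are independent, and each is a sum of two terms. The first is a centered average of $T\ge R^2$ independent variables in $[-NR,NR]$. The second, conditionally on the features, is a centered Gaussian of variance at most $4N^2$. Hence $\mathbb Ee^{t\xi_i}\le e^{9N^2t^2/2}$, and the first test in (2) fails with probability at most $2e^{-D}$.

Let $\zeta_i=(|\xi_i|-3N\sqrt{2\ln(2n)})_+$. Then $\Pr[\zeta_i>t]\le n^{-1}e^{-t^2/(18N^2)}$ for $t\ge0$, so
$$\mathbb Ee^{\zeta_i^2/(36N^2)}\le1+\frac1n\int_0^\infty e^ye^{-2y}dy=1+\frac1n.$$
By Markov's inequality, the second test fails with probability at most $e^{1-D}$. Each family is thus failed with probability at most $(2+e)|\mathcal H|e^{-D}\le\beta/4$. ∎

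### A.5 PROOF OF LEMMA 3.5

We first extend the kernel tests to all centers. For $Q,Q'\in\mathcal F_1$, $s\in\mathcal S$ and any $c\in\mathbb R^d$, put $\delta_i(s,c)=f_{s,c}(q_i)-f_{s,c}(q_i')$. We claim that
$$\Big|\sum_i\delta_i(s,c)\Big|\le u\sqrt{nd},\qquad\sum_i(|\delta_i(s,c)|-u)_+^2\le u^2d.\tag{6}$$
If $c$ lies outside the region in step 1, then all the kernel values are at most $1/n$, because $f_{s,c}(x)\le s^2/\|x-c\|$. Otherwise, moving $c$ to the net changes each $\delta_i$ by at most $2/n$, because $f_{s,c}$ is $1$-Lipschitz in $c$. Then (6) follows from (2) for $Q$ and $Q'$, the triangle inequality, and the definition of $u$.

**One center.** Let $e_{i,c}=7\max_{s\in\mathcal S}(|\delta_i(s,c)|-u)_+$. By (6), $\sum_ie_{i,c}^2\le49|\mathcal S|u^2d=\widetilde O(d)$. Let $\alpha\ge\alpha'$ be the two distances $\|q_i-c\|$ and $\|q_i'-c\|$ in decreasing order. Then
$$\alpha-\alpha'\le2\gamma\alpha+7u+e_{i,c}.\tag{7}$$
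This is clear if $\alpha\le1$. If $\alpha\ge R/\gamma$, it follows from $\|q_i-q_i'\|\le2R$. Otherwise, choose $s\in\mathcal S$ with $\alpha\le s<2\alpha$. Then
$$|\delta_i(s,c)|\ge s\,e^{-1/2}\,\frac{\alpha^2-\alpha'^2}{2s^2}\ge\frac{\alpha-\alpha'}7,$$
which proves (7).

**All centers.** Let $d_i\ge d_i'$ be the distances of $q_i$ and $q_i'$ to $C$ in decreasing order, and let $e_i=\max_{c\in C}e_{i,c}$. Applying (7) to the center that attains $d_i'$ gives $(1-2\gamma)d_i\le d_i'+7u+e_i$.

User $i$ contributes to the far costs only if $d_i>\tau$. In that case either $R<\gamma d_i$ or $u<\gamma d_i$, and both imply $d_i-d_i'\le9\gamma d_i+e_i$. Its two contributions therefore differ by at most
$$zd_i^{z-1}(9\gamma d_i+e_i)\le10z\gamma d_i^z+z\gamma^{1-z}e_i^z,$$
as one sees by comparing $e_i$ with $\gamma d_i$.

If $z\ge2$, then $\sum_ie_i^z\le\sum_c(\sum_ie_{i,c}^2)^{z/2}=\widetilde O(kd^{z/2})$. If $z\le2$, then Hölder's inequality gives $\sum_ie_i^z\le n^{1-z/2}(\sum_{i,c}e_{i,c}^2)^{z/2}=\widetilde O(n^{1-z/2}(kd)^{z/2})$. Both bounds are $\widetilde O(\Psi)$. ∎

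### A.6 PROOF OF LEMMA 3.6

The trace of $\Sigma$ is $\mathrm{OPT}(Q^\circ)$, which is at most $\mathrm{cost}(Q,C)$ by the choice of $Q^\circ$. For a unit vector $v\perp V$, we have $\langle q_i^\circ,v\rangle=\langle r_i,v\rangle$ and $v^\top\Sigma v\le\mathrm{tr}(\Sigma)/h$. By Cauchy–Schwarz,
$$\sum_i|\langle q_i^\circ,v\rangle|^z\le\sum_i\|r_i\|^{z-1}|\langle r_i,v\rangle|\le\frac{\mathrm{tr}\,\Sigma}{\sqrt h}\le\frac{\gamma^{2p+1}}k\,\mathrm{cost}(Q,C).\tag{8}$$

**Bad points.** Centers in $V$ do not move. Fix $c\in C\setminus V$ and write $c=\mathrm{proj}_Vc+rv$, with $r>0$ and $v\perp V$ a unit vector. For $x\in\mathbb R^d$, let $\alpha=\|x-c\|$ and $\alpha^*=\|x-c^*\|$. We have $\alpha^*\ge r$, $\ \alpha^{*2}-\alpha^2=2r\langle x,v\rangle$ and $\|c-c^*\|=\sqrt2r$. Hence
$$|\alpha-\alpha^*|\le\min\{2|\langle x,v\rangle|,\ \sqrt2r\}.\tag{9}$$
Call $x$ *bad for $c$* if $\min\{\alpha,\alpha^*\}<\tau$ and $|\alpha-\alpha^*|>\gamma\min\{\alpha,\alpha^*\}$. If $x$ is not bad, then $\min\{\alpha,\tau\}$ and $\min\{\alpha^*,\tau\}$ agree within a factor $1+\gamma$.

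Let $\bar r=\min\{r,\tau\}$, and let $s=s_c$ be the power of two in $[3\bar r/\gamma,6\bar r/\gamma)$. Every bad $x$ has the following two properties.

- Both truncated distances are at most $s$, and $\alpha\le s$. If $r<\tau$, this holds because (9) gives $\max\{\alpha,\alpha^*\}\le\sqrt2r/\gamma+\sqrt2r\le s$. If $r\ge\tau$, then $\alpha^*\ge\tau$, so $\alpha<\tau\le s$.
- $|\langle x,v\rangle|\ge\gamma^2s/24$. Indeed, $|\alpha-\alpha^*|\ge\frac\gamma{1+\gamma}\max\{\alpha,\alpha^*\}\ge\gamma r/2$, so (9) gives $|\langle x,v\rangle|\ge\gamma r/4$.

Let $n_c$ count the points of $Q$ that are bad for $c$. Taking minima over centers and using the first property,
$$|\mathrm{near}(Q,C)-\mathrm{near}(Q,C^*)|\le O(\gamma)\,\mathrm{cost}(Q,C)+\sum_{c\in C\setminus V}n_cs_c^z.\tag{10}$$

**Counting bad points.** If $s<1/n$, then $n_cs^z\le1$. Otherwise $s\in\mathcal S$, since $s<6\tau/\gamma\le s_{\max}$. Put $t=\langle x,v\rangle/s$ and define
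$$\Phi(x)=e^{-\|x-c\|^2/2s^2}(1-e^{-t})^p=\frac1s\sum_{j=0}^p\binom pj(-1)^je^{j^2/2-jr/s}f_{s,\,c-jsv}(x).$$
The identity follows by completing the square. Since $p$ is even, $\Phi\ge0$. The two properties above give $\Phi(x)=\Omega(\gamma^{2p})$ at bad points.

Moreover, $\Phi(x)=O(|t|^z)$ everywhere. For $|t|\le1$, this follows from the first expression and $p\ge z$. For $|t|\ge1$, it follows because the second expression is $O(1)$.

Apply (6) to $Q$ and $Q^\circ$ for each of the $p+1$ kernels. This gives
$$n_cs^z\le O(\gamma^{-2p})\,s^z\sum_i\Phi(q_i)\le O(\gamma^{-2p})\Big(\sum_i|\langle q_i^\circ,v\rangle|^z+s^{z-1}u\sqrt{nd}\Big).$$
By (8) and $s=\widetilde O(1)$, the right side is $O(\gamma/k)\,\mathrm{cost}(Q,C)+\widetilde O(\sqrt{nd})$. Substituting into (10) proves the lemma. ∎

### A.7 PROOF OF LEMMA 3.7

Delete the centers outside $\bigcup_iB(y_i,R+\tau)$. They are farther than $\tau$ from every point of $Q$ and $Q'$, so the near costs do not change. Round the remaining centers to the net of step 6, obtaining $\bar C$. This changes each near cost by at most $z\tau^{z-1}$.

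By Lemma 3.2, $\sum_iF_{\bar C}(q_i)$ is within $\gamma\,\mathrm{near}(Q,C)+\widetilde O(1)$ of $\mathrm{near}(Q,C)$, and likewise for $Q'$. By the first test in (2), the two sums differ by at most $6N_2\sqrt{2nD}$, where $D=\widetilde O(k^3)$. ∎

### A.8 PROOFS OF THEOREM 3.8 AND COROLLARY 3.9

Privacy follows from Lemma 3.3 and rescaling. By Lemma 3.4, we may assume $P\in\mathcal F_2$. Let $Q$ be the dataset chosen in step 8, and fix $C$.

Lemma 3.5 bounds the difference of the far costs. For the near costs, apply Lemma 3.6 to both $P$ and $Q$, and then Lemma 3.7 to $C^*$. The near costs also differ by at most $n\tau^z=\widetilde O(n)$. Taking the better of these two bounds gives
$$|\mathrm{cost}(P,C)-\mathrm{cost}(Q,C)|\le O(\gamma)\big(\mathrm{cost}(P,C)+\mathrm{cost}(Q,C)\big)+A_0,$$
with $A_0=\widetilde O(\mathcal A(k^{O(\eta^{-2})}))$. Choose $\gamma$ so that the factor $O(\gamma)$ is at most $\eta/20$. Rearranging bounds the difference by $\frac\eta6\mathrm{cost}(P,C)+2A_0$. An $(\eta/2,0)$-coreset of $Q$ is therefore an $(\eta,3A_0)$-coreset of $P$. This proves the theorem.

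For the corollary, set $y_i=0$ and $R=T=1$, and let $t=\tanh(\varepsilon/4)$. In each batch, the user sends a feature and a sign $b\in\{\pm1\}$ with mean $t\psi_\theta(x_i)/s$. Each sign is $(\varepsilon/2)$-LDP. The curator uses $Y=sb/t$, which is unbiased and satisfies $|a(\theta)Y|\le N/t$. Lemma 3.4 thus holds with $N$ replaced by $N/t$ in (2) and in the definition of $u$.

Now $u=\widetilde O(1/\varepsilon)$ and $\tau=1/\gamma$. The additive terms in Lemmas 3.6 and 3.7 gain a factor $O(1/\varepsilon)$. The additive term in Lemma 3.5 disappears, because $d_i>\tau$ implies $d_i-d_i'\le2\le2\gamma d_i$. ∎

## B PROOFS FOR SECTION 4

We identify transcript laws with their densities. Given $\mu$ and a user $i$, let $\Pi^x$ be the transcript law when user $i$ holds $x$ and the other points are drawn from $\mu$. We use Pinsker's inequality and the bound $\mathrm{KL}(\Pi\|\Pi')\le\int(\Pi-\Pi')^2/\Pi'$.

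### B.1 PROOF OF LEMMA 4.1

Group the conditional densities of the messages by speaker. With respect to a measure that does not depend on the input, a transcript $\pi$ then has density $\prod_i\lambda_i(\pi,x_i)$. Under $\mu$ it has density $\prod_i\mathbb E_{\mu_i}\lambda_i(\pi,x_i)$. Hence
$$\ln(\Pi_\mu/\Pi_{\mu'})=\sum_i\ln(\Pi_\mu/\Pi_{\mu^{(i)}}).$$
Take expectations under $\Pi_\mu$. All terms are finite by CGP. ∎

### B.2 PROOF OF THEOREM 4.2

Suppose that the protocol has additive error $A$. If $\mathrm{OPT}(P)=0$, then optimal centers for the coreset have cost at most $4A$ on $P$ with probability at least $2/3$.

Since $d=\Omega(\log k)$, there are unit vectors $a_1,\dots,a_{k-1}$ at pairwise distance at least $1$. Let $a_0=0$. For $r>0$ and independent uniform $\sigma_j\in\{\pm1\}^d$, define the *sites*
$$v_0=0,\qquad v_j=r(4a_j+\sigma_j/\sqrt d)\quad(1\le j<k).$$

**Claim.** *Consider a random dataset supported on the sites. Suppose that, with probability at least $0.99$, all but $k/1000$ sites hold at least $m$ users. Suppose also that flipping any one sign changes the transcript law by KL divergence at most $1/50$. Then $4A\ge km(r/4)^z/1000$.*

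To prove the claim, assume the contrary. Call a site *served* if it has a center within distance $r/4$. With probability at least $0.65$, at most $k/500$ sites are unserved. The open balls of radius $2r$ around the points $4ra_j$ are disjoint, and a center that serves $v_j$ lies in the $j$-th ball. There are at most $k$ centers. So all but $k/250\le(k-1)/125$ balls contain exactly one center, and that center serves the site.

When ball $j$ contains exactly one center $c$, guess that $\sigma_j$ is the sign vector of $c-4ra_j$. Otherwise guess arbitrarily. If $c$ serves $v_j$, at most $d/16$ signs are wrong. The expected fraction of wrong signs is thus at most $0.65(1/16+1/125)+0.35<0.4$. But by Pinsker's inequality, each sign is guessed wrongly with probability at least $0.45$. This proves the claim.

**The term $\Psi$.** Let $m\in\{1,\lfloor n/k\rfloor\}$. Place $m$ users at each $v_j$ with $j\ge1$, and the rest at $v_0$. A flip moves $m$ users by $2r/\sqrt d$, so by Lemma 4.1 the KL divergence is at most $4mr^2/d$. Taking $r=\sqrt{d/(200m)}$ gives $A=\Omega(km^{1-z/2}d^{z/2})$. The better choice of $m$ gives $A=\Omega(\Psi)$.

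**The term $\min\{n,k\sqrt{nd}\}$.** Take $r=1/5$, so that all sites lie in the unit ball. Let $p=c_0\min\{1/k,\sqrt{d/n}\}$ for a small constant $c_0\le1/2$. Independently, each user is at each $v_j$ with $j\ge1$ with probability $p$, and is otherwise at $0$.

Let a flip move a site from $v$ to $v'$, and put $t=\|v-v'\|\le1/\sqrt d$. A user is at $0$ with probability at least $1/2$. So each summand in Lemma 4.1 is at most $2p^2\int(\Pi^v-\Pi^{v'})^2/\Pi^0$.

Let $\ell=\ln(\Pi^{v'}/\Pi^v)$. CGP, applied in both directions, gives $\mathbb E_{\Pi^v}e^{\pm\lambda\ell}\le e^{\lambda(\lambda+1)t^2}$ for $\lambda>1$. Since
$$(e^\ell-1)^4\le\ell^4e^{4|\ell|}\le24t^4e^{(4+1/t)|\ell|},$$
we get $\mathbb E_{\Pi^v}(e^\ell-1)^4=O(t^4)$. Also, $\mathbb E_{\Pi^v}(\Pi^v/\Pi^0)^2=e^{2D_3(\Pi^v\|\Pi^0)}\le e^6$. By Cauchy–Schwarz,
$$\int\frac{(\Pi^v-\Pi^{v'})^2}{\Pi^0}=\mathbb E_{\Pi^v}\Big[(e^\ell-1)^2\,\frac{\Pi^v}{\Pi^0}\Big]=O(t^2).$$
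The total KL divergence is $O(np^2/d)$, which is at most $1/50$ for small $c_0$.

If $np\ge100$, a site holds fewer than $np/2$ users with probability at most $e^{-np/8}<10^{-5}$. By Markov's inequality, the claim applies with $m=np/2$, and $A=\Omega(knp)$. If $np<100$, the same bound follows from $\Psi\ge k$. Finally, $knp=c_0\min\{n,k\sqrt{nd}\}$. ∎

### B.3 PROOF OF LEMMA 4.3

Let $Z=\min\{n,K\sqrt n\}\ge\eta^{-2}$, $\ c_0=e^{-4}/10$ and $p=c_0Z/n$. Under hypothesis $b\in\{0,1\}$, each user independently draws a point from $D_{\sigma,b}$ with probability $p$, and holds $o$ otherwise.

**The hypotheses are hard to distinguish.** Apply Lemma 4.1 with hypothesis $0$ as $\mu$. The summand for user $i$ is at most
$$2p^2\int\frac{\big(\mathbb E_{x\sim D_{\sigma,1}}\Pi^x-\mathbb E_{x\sim D_{\sigma,0}}\Pi^x\big)^2}{\Pi^o}.\tag{11}$$
If $D_{\sigma,0}$ does not depend on $\sigma$, neither does $\Pi^x$. In a one-round protocol, the other messages are independent of message $i$ given the public coins, and can be dropped without changing this summand. We then let $\Pi^x$ be the law of the coins and message $i$, which again does not depend on $\sigma$.

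In both cases, we may apply (b) to $f(x)=\Pi^x(\pi)$ for each $\pi$. Since $\int(\Pi^x)^2/\Pi^o=e^{D_2(\Pi^x\|\Pi^o)}\le e^8$, the expectation of (11) over $\sigma$ is at most $2e^8p^2K^{-2}$. The two joint laws of the secret and the transcript therefore have KL divergence at most $2e^8np^2K^{-2}\le1/50$. Their total variation distance is at most $0.1$.

**A coreset distinguishes them.** With centers $C_\sigma$, each user's cost lies in $[0,2^z]$ and is nonzero with probability at most $p$. The total cost has mean $O(Z)$ and standard deviation $O(\sqrt Z)=O(\eta Z)$.

Suppose that $A\le\eta Z$. By Chebyshev's inequality, the coreset's cost at $C_\sigma$ is within $O(\eta Z)$ of this mean with probability at least $0.6$. By (a), the means under the two hypotheses differ by at least $c_0M\eta Z$. For large $M$, a tester who knows $\sigma$ is thus correct with probability at least $0.6$ under each hypothesis. The total variation distance is then at least $0.2$, a contradiction. ∎

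### B.4 PROOF OF THEOREM 4.4

By Theorem 4.2, it suffices to verify the conditions of Lemma 4.3. The requirements $n\ge\eta^{-2}$ and $K\ge\eta^{-1}$ hold for large $k$.

**Part (i): the distributions.** Let $t=\lfloor(50M\eta)^{-2/3}\rfloor$, and let $m$ be the largest even integer with $(2t+1)^m<k$. We may assume that $t$ is large and $m\ge t^4$.

The binary entropy of $1/10$ is below $0.47$. By the Gilbert–Varshamov bound, there is a linear code $\mathcal L\subseteq\mathbb F_2^m$ of dimension $m/2$ whose dual $\mathcal L^\perp$ has minimum distance at least $m/10$. By a union bound, a uniform word is within Hamming distance $m/10$ of $\mathcal L$ with probability at most $2^{-0.03m}$.

For $a=(a_1,\dots,a_m)$ with $a_j\in\{0,1\}^t$, define the unit vector
$$x(a)=\big((-1)^a/\sqrt{mt},\ 0\big)\in\mathbb R^{mt+1},$$
where the power is taken coordinatewise. Note that $mt+1\le d$. Let $X$ be the set of these vectors, and let $o=(0,\sqrt2)$, which is at distance $\sqrt3$ from all of them.

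The secret consists of independent uniform nonzero vectors $\sigma_1,\dots,\sigma_m\in\{0,1\}^t$. Writing $|\cdot|$ for Hamming weight, define
$$\ell_j(a)=\langle a_j,\sigma_j\rangle\bmod2,\qquad N_j(a)=\langle(-1)^{a_j},\sigma_j\rangle=|\sigma_j|-2\langle a_j,\sigma_j\rangle.$$
Under $D_{\sigma,0}$, the string $a$ is uniform, and hence so is $\ell(a)$. This distribution does not depend on $\sigma$. Under $D_{\sigma,1}$, the string $a$ is uniform conditioned on $\ell(a)\in\mathcal L$.

**Condition (b).** The density of $D_{\sigma,1}$ with respect to the uniform distribution is $\sum_{y\in\mathcal L^\perp}(-1)^{\langle y,\ell(a)\rangle}$. In terms of the Fourier coefficients of $f$,
$$D_{\sigma,1}f-D_{\sigma,0}f=\sum_{y\in\mathcal L^\perp\setminus\{0\}}\widehat f(y_1\sigma_1,\dots,y_m\sigma_m).$$
For fixed $y$, the frequency is uniform on a set of size $(2^t-1)^{|y|}$. These sets are disjoint for different $y$. By Cauchy–Schwarz and Parseval's identity,
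$$\mathbb E_\sigma(D_{\sigma,1}f-D_{\sigma,0}f)^2\le2^{m/2}(2^t-1)^{-m/10}\,\mathbb Ef^2\le2^{-tm/20}\,\mathbb Ef^2.$$
So (b) holds with $K=2^{tm/40}=k^{\Omega(t/\log t)}$.

**Condition (a).** Let $\kappa=1/(\sqrt2\,mt^{3/2})$. For each vector $v=N(a')$ with $\ell(a')\in\mathcal L$ and $\|v\|^2\le2mt$, create the center
$$c_v=\Big(\frac{(v_1\sigma_1,\dots,v_m\sigma_m)}{t\sqrt{2m}},\ h_v\Big).$$
The first part has norm at most $1$, so we can choose $h_v$ to make $\|c_v\|^2=1+\kappa\|v\|^2$. Let $C_\sigma$ consist of these centers and $o$. It has at most $(2t+1)^m+1\le k$ points. Since $\langle x(a),c_v\rangle=\kappa\langle N(a),v\rangle$,
$$\|x(a)-c_v\|^2=2-\kappa\|N(a)\|^2+\kappa\|N(a)-v\|^2.\tag{12}$$

Under both distributions, the blocks $a_j$ are uniform and pairwise independent, because $\mathcal L^\perp$ has minimum distance at least $3$. Hence $\|N(a)\|^2$ has mean $|\sigma|=\sum_j|\sigma_j|\le mt$ and variance at most $2mt^2$. It is within $m/10$ of its mean except with probability $200t^2/m=O(t^{-2})$.

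Put $\vartheta=2-\kappa|\sigma|\in[1,2]$. Except with probability $O(t^{-2})$, equation (12) gives the following bounds.

- Under $D_{\sigma,1}$, we can take $v=N(a)$. So $\mathrm{dist}(x,C_\sigma)^2\le\vartheta+\kappa m/10$.
- Under $D_{\sigma,0}$, the word $\ell(a)$ differs from every codeword in at least $m/10$ places. So every $v$ differs from $N(a)$ by at least $2$ in at least $m/10$ coordinates, and $\mathrm{dist}(x,C_\sigma)^2\ge\vartheta+3\kappa m/10$.

All distances to $C_\sigma$ are at most $\sqrt3$. The expected costs therefore differ by at least
$$\frac{\kappa m/5}{2\sqrt3}-O(t^{-2})\ge\frac{t^{-3/2}}{50}\ge M\eta.$$
This proves (i).

**Part (ii): the distributions.** Sherstov (2022, Theorem 1.1) proves the following. There is a constant $w=w(\delta)$ such that, for every $m$, some DNF formula $F:\{\pm1\}^m\to\{0,1\}$ of width at most $w$ cannot be approximated pointwise within $1/3$ by any polynomial of degree below $t=\Omega_\delta(m^{1-\delta/4})$.

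By linear programming duality, there are distributions $\mu_0,\mu_1$ on $\{\pm1\}^m$ that agree on all monomials of degree below $t$ and satisfy $\mu_1F-\mu_0F\ge2/3$. Take $m=\lfloor c_1/(w\eta^2)\rfloor$ for a small constant $c_1$. For small $\eta$ we have $m\ge4w$. By splitting terms, we may assume that each has exactly $w$ literals.

Let $q=\lceil k^{1/(2w)}\rceil$, and take orthonormal vectors $e_0$ and $e_{j,l}$ for $j\in[m]$, $l\in[q]$. Let $X$ consist of the points
$$x(a,b)=m^{-1/2}\sum_jb_je_{j,a_j},\qquad a\in[q]^m,\ b\in\{\pm1\}^m.$$
The secret $\sigma\in\{\pm1\}^{m\times q}$ is uniform. Put $\zeta_j=b_j\sigma_{j,a_j}$. Under $D_{\sigma,0}$ and $D_{\sigma,1}$, the vector $a$ is uniform, and $\zeta$ is independently drawn from $\mu_0$ and $\mu_1$, respectively.

**Condition (b).** For $J\subseteq[m]$, let $\varphi_J=(\mu_1-\mu_0)\prod_{j\in J}\zeta_j$. Then $|\varphi_J|\le2$, and $\varphi_J=0$ for $|J|<t$. With expectations over uniform $(a,b)$,
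$$D_{\sigma,1}f-D_{\sigma,0}f=\sum_J\sum_{a_J\in[q]^J}\varphi_J\,q^{-|J|}\;\mathbb E\Big[f\prod_{j\in J}b_j\ \Big|\ a_J\Big]\prod_{j\in J}\sigma_{j,a_j}.$$
The products of entries of $\sigma$ are orthonormal. By Jensen's inequality and Parseval's identity in $b$, the second moment is at most
$$4q^{-t}\sum_J\mathbb E_a\Big(\mathbb E_b\,f\prod_{j\in J}b_j\Big)^2=4q^{-t}\,\mathbb Ef^2.$$
Since $t=\Omega_\delta(\eta^{-2+\delta/2})$, condition (b) holds with $K=q^{t/2}/2\ge k^{\eta^{-2+\delta}}$ for small $\eta$.

**Condition (a).** For each term $\bigwedge_{j\in J}(\zeta_j=\epsilon_j)$ of $F$ and each $a'\in[q]^J$, create the center
$$c=w^{-1/2}\sum_{j\in J}\epsilon_j\sigma_{j,a_j'}e_{j,a_j'}.$$
The integer $\sqrt{mw}\,\langle x(a,b),c\rangle$ equals $w$ if $a_J=a'$ and the term is satisfied. Otherwise it is at most $w-1$.

Add the center $o$, a multiple of $e_0$ chosen so that its squared distance to every point of $X$ is $2-2(w-1)/\sqrt{mw}$. Over all secrets, there are at most $(2mq)^w+1$ possible centers, which is at most $k$ for large $k$. We obtain
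$$\mathrm{dist}(x(a,b),C_\sigma)^2=2-\frac{2(w-1+F(\zeta))}{\sqrt{mw}}\in[1,2].$$
The two possible values of $\mathrm{dist}^z$ differ by at least $1/\sqrt{2mw}$. For small $c_1$, the expected costs thus differ by at least $(M+2^{z+1})\eta$.

Finally, $X$ and all possible centers together have at most $2k^m$ points. By the Johnson–Lindenstrauss lemma, one map that does not depend on $\sigma$ embeds them in dimension $O(\eta^{-2}m\log k)=O(\eta^{-4}\log k)$ and preserves the $z$-th powers of their distances within a factor $1\pm\eta$. After this embedding, $X\subseteq B(o,2)$, the gap is still at least $M\eta$, and (b) is unchanged. This proves (ii). ∎
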